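\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\title{Multi-Issue Social Learning without a Mediator:\\
One Random Network for Public Arrival Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social network is in place before anyone knows which decisions will be made on it. We ask how much is lost relative to a mediator who knows the decision problem, sees all past actions and sends each agent a private message. We construct a single random undirected network for which, in large populations, the loss vanishes on every finite decision problem with full-support signals that satisfies a generic no-tie condition. The benchmark is the highest payoff a mediator can guarantee however agents break ties. We assume that the arrival order is public and independent of the network, that agents share a tie-breaking convention, and that each knows the distribution of the links but sees only her own. The result is false if the realized graph is public. For generic payoffs, either an isolated agent ignores her signal and no mediator helps, or our network asymptotically gives the payoff of observing all signals.
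\end{abstract}

\section{Introduction}

We consult the same friends about very different matters. Some are yes/no questions on which opinion is evenly split. Others offer many alternatives, depend on several unknowns, or come with a default so strong that no single person's information would overturn it. Our friendships are not rebuilt for each of them.

A network that serves all these matters must prevent information cascades, in which agents stop using their private signals \citep{Ban,BHW}. \citet{BAST} found one that does so when every issue has two equally likely states, two actions and symmetric binary signals. In their \emph{celebrities graph} a few agents are linked to all the others. The agents who decide before the first celebrity observe nobody, and so act as guinea pigs. The celebrity learns the state from them, and everyone else copies her.

For a general issue guinea pigs are not enough. The action of an isolated agent may reflect only one aspect of her signal. Other aspects affect her choice only when she holds particular beliefs, and somebody has to lead her to those beliefs. A recommendation system, or \emph{mediator}, can do this. It garbles what it has learned so far, puts a few agents at the beliefs it needs, learns from their choices, and repeats. A network seems far weaker. It does not know the issue, it cannot react to past actions, and it can only show actions as they were taken. We show that, for what a large population eventually learns, a random network is nevertheless as good as a mediator.

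\subsection{Our contributions}

An issue here is any decision problem with finitely many states, signals and actions, in which the prior and the signals have full support. We call it \emph{regular} if an agent who is told that the state lies in a given set has a unique best action after each signal. For any prior and signal structure, almost all payoffs are regular. Throughout, the arrival order is public and independent of the network, and all agents use the same, arbitrary, tie-breaking convention.

\begin{itemize}
\item We define a value $V^*$ for each issue by a condition on partitions of the states. No mediator can guarantee more than $V^*$ under all conventions (Theorem~\ref{thm:med}).
\item Our main result is that one random network attains $V^*$ in the limit, on average over the agents, for every regular issue and every arrival order (Theorem~\ref{thm:main}). It is a celebrities graph in which the commoners also form small circles with random links. Each agent knows the distribution of these links but sees only her own.
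\item For any prior and signal structure and generic payoffs, learning is all or nothing. If the action of an isolated agent depends on her signal at all, then $V^*$ is the payoff of observing infinitely many signals (Theorem~\ref{thm:gen}).
\item Hidden links are needed. There are a regular issue and a convention for which every commonly known graph stays bounded away from $V^*$ (Theorem~\ref{thm:known}).
\end{itemize}

Section~\ref{sec:corr} illustrates what is gained when several questions are decided together. A question whose prior is too lopsided to be learned on its own becomes learnable through an arbitrarily weak correlation with a contested question.

Our results are asymptotic. The population needed depends on the issue and the convention, and we do not bound it. We also do not treat a random order that is hidden from the agents, which \citet{BAST} do treat for their binary issues.

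\subsection{Related literature}

The use of guinea pigs goes back to \citet{Smith} and \citet{Sgroi}. We take from \citet{BAST} the celebrities graph and the random assignment of agents to positions, which handles any fixed order. Further networks that learn under a random order are given by \citet{ASS} and by \citet{GXG}, who also embed given learning structures in such networks. \citet{LCLG} study which graphs admit a good order and, like us, let agents know the order. These papers concern two states and two actions.

Random networks whose realization is only partly known to the agents were studied by \citet{ADLO}, who show that they can produce learning from bounded signals. \citet{LS} allow the neighborhoods to be correlated, as we do. For two states and two actions, \citet{Sugano} proves that some deterministic network learns in every equilibrium if and only if the first agent strictly prefers each action with positive probability. His criterion, that the error of every late agent vanishes, is stronger than our average criterion. Theorem~\ref{thm:gen} is a dichotomy of the same kind for many states and actions, and Theorem~\ref{thm:known} shows that deterministic networks then no longer suffice for all regular issues.

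With many states, \citet{AMF}, \citet{KLLR} and \citet{Chen} give conditions on preferences and signals for learning on the complete network or on all networks with expanding observations. They extend the unbounded-beliefs condition of \citet{SS}. Our signals are bounded, and we ask what the best network achieves.

Mediators who induce agents to produce information were studied by \citet{KMP} in a model where payoffs are observed. Our closed partitions play the role that explorable actions play in \citet{MSSW}. \citet{IMSW} replace the mediator of a bandit problem by a fixed transitive observation structure, for frequentist agents. Section~\ref{sec:corr} shows that such structures are not enough in our setting.

One device in our proof is known: the actions of visible agents can convince an observer that hidden agents acted in a particular way. It is used by \citet{HJMR} to prove computational hardness and by \citet{Sugano} to offset accumulated evidence. Our main task is to show that this device, together with random links, lets a network learn as much as a mediator can guarantee.

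\section{Model}

An \emph{issue} $I$ consists of finite sets $\Theta$ of states, $S$ of signals and $A$ of actions, a prior $\mu(\theta)>0$, signal probabilities $P_\theta(s)>0$, and a payoff function $u:A\times\Theta\to\mathbb R$. There are $N$ agents, whose signals are independent given the state. Each acts once and maximizes her expected payoff.

A \emph{random network} is a commonly known distribution over undirected graphs on the agents, possibly together with a public random variable. It is independent of the state, the signals and the arrival order. Each agent knows the arrival order and her own neighbors. Before acting she sees her signal and the actions of the neighbors who precede her.

The same network may serve many issues, each with its own order. As in \citet{BAST}, a decision on one issue uses only observations on that issue, so we state our results issue by issue. Several correlated questions that are decided together form one issue with a vector of actions.

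\paragraph{Rules and likelihoods.}
A \emph{vector} is a real function on $\Theta$. Vectors are multiplied and divided pointwise, and $\one_B$ is the indicator of $B\subseteq\Theta$. Given a partition $\cP$ of $\Theta$, a vector is \emph{$\cP$-measurable} if it is constant on each cell.

A \emph{rule} is a map $r:S\to A$. We identify an action with the corresponding constant rule. The \emph{responses} of $r$ are the vectors $q_r^a(\theta)=P_\theta(r(s)=a)$, for $a\in A$. For a nonnegative vector $w\ne0$ put
\[
U(r,w)=\sum_{\theta}\mu(\theta)\,w(\theta)\sum_a q_r^a(\theta)\,u(a,\theta).
\]
A rule is \emph{optimal at $w$} if it maximizes $U(\cdot,w)$.

The \emph{likelihood} of an agent is the vector of probabilities, state by state, of everything she has observed apart from her signal. Since signals have full support, it is strictly positive. A Bayesian agent with likelihood $w$ uses a rule that is optimal at $w$. A \emph{convention} selects such a rule $r_w$ for each positive $w$, with $r_{cw}=r_w$ for all $c>0$. Following one's own signal when indifferent is an example. We write $q^a(w)$ for $q^a_{r_w}$. A convention determines an equilibrium, agent by agent along the order.

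\begin{definition}
An issue is \emph{regular} if for every nonempty $B\subseteq\Theta$ exactly one rule is optimal at $\one_B$.
\end{definition}

The binary issues of \citet{BAST} are regular.

\paragraph{The benchmark.}
A \emph{mediator} knows the issue and may randomize privately. Before each agent acts, it sends her a message from a finite set, which may depend on all earlier actions. The agent knows the mediator's policy and sees only her message and her signal. The mediator learns about the state only from actions. Every random network can be imitated by a mediator.

\begin{definition}
A partition $\cP$ of $\Theta$ is \emph{closed} if at every positive $\cP$-measurable vector there is an optimal rule whose responses are all $\cP$-measurable. Put
\[
V(\cP)=\sum_{C\in\cP}\max_r U(r,\one_C),\qquad
V^*(I)=\min\{V(\cP):\cP\text{ is closed}\}.
\]
\end{definition}

Thus $V(\cP)$ is the payoff of an agent who is told the cell of the state. It can only increase when $\cP$ is refined. A partition is closed when no message about its cells forces an agent to reveal anything finer. The partition into singletons is always closed.

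\section{Results}

\begin{theorem}\label{thm:main}
There is a sequence of random networks $G_N$ on $N$ agents with the following property. For every regular issue $I$, every convention and every $\epsilon>0$, there is $\hat N$ such that for all $N>\hat N$ and every public arrival order independent of the network, the average expected payoff on $G_N$ is at least $V^*(I)-\epsilon$.
\end{theorem}

The expectation includes the draw of the network. The next result shows that this guarantee cannot be improved, even by a mediator designed for the issue.

\begin{theorem}\label{thm:med}
For every issue $I$ there is a convention under which no mediator gives any agent an expected payoff above $V^*(I)$. A mediator that never leaves an agent indifferent obeys this bound under every convention.
\end{theorem}

Let $\cS$ be the partition that groups together states with the same signal distribution. Then $V(\cS)$ is the payoff of an agent who sees infinitely many signals.

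\begin{theorem}\label{thm:gen}
Fix $\Theta$, $S$, $A$, the prior and the signal probabilities. For all payoff functions outside a closed set of measure zero, the issue is regular and one of the following holds.
\begin{enumerate}
\item An isolated agent ignores her signal, and no mediator gives any agent more than the payoff of an isolated agent.
\item The action of an isolated agent depends on her signal, and $V^*(I)=V(\cS)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:known}
There are a regular issue with $V^*(I)=3$ and a convention such that, on every commonly known graph and for every public order, no agent has an expected payoff above $2.81$.
\end{theorem}

\paragraph{Proofs intuition.}
The network $G_N$ contains many copies of every small random network of a certain type, which we call a circle. Some copies finish before the first celebrity arrives. It is therefore enough to show that the actions in some circle identify the cell of a closed partition.

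Suppose an observer sees a group of agents act in unison, but does not know whom they have been watching. Her likelihood is a weighted sum over the possible explanations, and the designer chooses the weights. Independent groups give products. In this way a circle can evaluate polynomials with nonnegative coefficients (Lemma~\ref{lem:pool}). This lets us adjust an observer's beliefs across the cells of a certain partition, which we call rows.

The difficulty is that actions may also reveal distinctions inside a row, and we may be unable to adjust beliefs about those. We show that all likelihoods then factor into a row part and a column part (Lemma~\ref{lem:rank}). Sums of such products rarely factor. This forces the column to be irrelevant to the choice of an optimal rule (Lemma~\ref{lem:common}), and it follows that the rows form a closed partition.

\section{Detailed proofs}

In Sections~\ref{sec:aux}--\ref{sec:pop} we fix a regular issue and a convention. We use two simple facts repeatedly.
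\begin{itemize}
\item[(F1)] Let $b\ge0$ be nonzero. Every rule that is optimal at a vector close enough to $b$ is optimal at $b$. This holds because there are finitely many rules.
\item[(F2)] If $r_w$ is the constant rule $a$, then $q^a(w)=1$. Otherwise $q^a(w)<1$ in every state. This holds because signals have full support.
\end{itemize}

\subsection{Auxiliary results}\label{sec:aux}

\begin{definition}
A \emph{circle} is a finite ordered set of agents, divided into consecutive layers. Each agent is linked to a random set of agents from earlier layers. Within a layer these sets may have any joint distribution with rational probabilities. Different layers draw their sets independently.
\end{definition}

There are countably many circles, and their definition does not involve the issue. A disjoint union of independent circles is a circle. The core of Theorem~\ref{thm:main} is the following statement.

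\begin{proposition}\label{prop:circle}
There are a circle $Y$ and a closed partition $\cR$ such that the action profile of $Y$ has different distributions in any two states that lie in different cells of $\cR$.
\end{proposition}

For a set $O$ of agents, $a_O$ denotes the list of their actions. We call a list of actions a \emph{word}.

\begin{observation}\label{obs:lik}
An agent in a circle who observes the set $O$ and sees the word $p$ has a likelihood proportional to $\theta\mapsto\Pr_\theta(a_O=p)$.
\end{observation}

\begin{proof}
Suppose inductively that the actions in earlier layers are functions of the signals and the sets drawn in those layers. The agent's own links are drawn in her layer and in later ones. They are therefore independent of the state and of those actions, which gives the claim. By the convention, her action is a function of $O$, $p$ and her signal, so the induction continues.
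\end{proof}

A \emph{source} is a circle with a set $O$ and a word $p$ such that the event $a_O=p$ has positive probability. Its likelihood is $\theta\mapsto\Pr_\theta(a_O=p)$. Let $\cW$ be the set of positive multiples of likelihoods of sources. It contains $1$ and is closed under products.

Let $\cQ$ be the coarsest partition for which all of $\cW$ is measurable. Until the end of Section~\ref{sec:pop}, \emph{cell} means a cell of $\cQ$. Adding to a source an agent who observes $O$ shows that $w\,q^a(w)\in\cW\cup\{0\}$ for $w\in\cW$. Hence $q^a(w)$ is $\cQ$-measurable. Any two cells are separated by some source. Taking a finite union, we obtain a circle $Y$ whose action profile has a different distribution in each cell. This is the circle of Proposition~\ref{prop:circle}.

\begin{lemma}\label{lem:casc}
For each cell $C$ there is $v\in\cW$ that takes distinct values on distinct cells and is largest on $C$. The unique optimal rule at $\one_C$ is a constant rule $a(C)$, and $r_w=a(C)$ for some $w\in\cW$.
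\end{lemma}

\begin{proof}
Let $e_y\in\cW$ be the likelihood of a possible action profile $y$ of $Y$. By Gibbs' inequality, $\sum_y n_y\log e_y(D)$ is uniquely maximized over cells $D$ at $D=C$ when $n_y=e_y(C)$. The same holds for all $(n_y)$ in an open cone. Choose a positive integer point of this cone outside the finitely many hyperplanes on which two cells have equal sums, and let $v=\prod_y e_y^{n_y}$.

The powers of $v/v(C)$ converge to $\one_C$. By (F1) and regularity, for large $n$ the rule $r=r_{v^n}$ is the unique optimal rule at $\one_C$. Its responses are constant on $C$, so $U(r,\one_C)=\sum_a q_r^a(C)\,U(a,\one_C)$. Hence some constant rule is optimal at $\one_C$, and by uniqueness it equals $r$.
\end{proof}

We call the actions $a(C)$ \emph{cascade actions}. If there is only one, it is optimal at every positive $\cQ$-measurable vector. Then $\cQ$ is closed and Proposition~\ref{prop:circle} holds with $\cR=\cQ$. \emph{From now on we assume that there are at least two cascade actions.}

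A \emph{trial} consists of a source $(O,p)$ with likelihood $w$, and a further circle with a distinguished set $O'$. A \emph{copy} of the trial is a fresh copy of the further circle in which every member is also linked to $O$. Its \emph{outcome} is $y=a_{O'}$. Given the state and the event $a_O=p$, different copies attached to the same source are independent. Put
\[
e_y(\theta)=\Pr\nolimits_\theta(a_{O'}=y\mid a_O=p),
\]
and discard impossible outcomes. Then $\sum_y e_y=1$ and $we_y\in\cW$. We use three kinds of trial.
\begin{itemize}
\item The \emph{empty} trial has $w=1$ and a single outcome, with $e_y=1$.
\item Any circle with a distinguished set is a trial with $w=1$. The trial $Y^k$ consists of $k$ copies of $Y$, with all agents distinguished.
\item A single agent attached to a source with likelihood $w$ is a trial with $e_a=q^a(w)$.
\end{itemize}

A \emph{probe} is a trial together with a list $(v_1,a_1),\dots,(v_m,a_m)$ of elements of $\cW\times A$. Its \emph{word} is $a_1\dots a_m$, and its \emph{value} is the vector
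\[
f=\sum_y e_y\prod_{i=1}^m q^{a_i}(v_i\,w\,e_y).
\]
This is the probability that $m$ agents play the word when all of them see the source and one copy of the trial, and agent $i$ also sees independent evidence $v_i$. A value is either positive in every state or zero. We use the same letter for a probe and its value.

\begin{lemma}\label{lem:pool}
For every finite set of probes there is $\rho\in\cW$ with the following property. Let $f_{jk}$, for $j\le J$ and $k\le K$, be probes from the set such that the word of $f_{jk}$ depends only on $k$. Then for all positive rationals $c_j$,
\[
\rho\sum_{j=1}^J c_j\prod_{k=1}^K f_{jk}\in\cW\cup\{0\}.
\]
The vector $\rho$ does not depend on $J$, $K$, the $c_j$ or the choice of the $f_{jk}$.
\end{lemma}

\begin{proof}
We may assume $\sum_j c_j=1$. For each probe in the set, take the source of its trial and one source for each of its vectors $v_i$, all disjoint and independent. Let $E$ be the event that all these sources show their words, and let $\rho$ be the likelihood of $E$. For each pair $(j,k)$, add one copy of the trial of $f_{jk}$, attached to its source.

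Add a last layer made of $K$ groups, where group $k$ has one agent for each letter of the $k$th word. This layer draws a single index $j$ with probability $c_j$. The $i$th agent of group $k$ is then linked to three sets: the observed set of the source of the trial of $f_{jk}$, the observed set of the source of its vector $v_i$, and the distinguished set of copy $(j,k)$.

On $E$, if that copy has outcome $y$, her likelihood is proportional to $v_iwe_y$ by Observation~\ref{obs:lik}. Given the state, $E$ and $j$, the groups are independent, and group $k$ plays its word with probability $f_{jk}$. So the displayed vector is the likelihood of the event that $E$ occurs and every group plays its word.
\end{proof}

A \emph{test} is a probe whose word consists of cascade actions. By Lemma~\ref{lem:casc}, every such word is also the word of a probe with the empty trial and value $1$.

\begin{corollary}\label{cor:poly}
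For tests $f_1,\dots,f_l$ there is one $\rho\in\cW$ such that $\rho\,F(f_1,\dots,f_l)\in\cW\cup\{0\}$ for every polynomial $F$ with nonnegative rational coefficients.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:pool} to these tests and to probes of value $1$ with the same words. Use one index $j$ for each monomial of $F$, and $\deg F$ indices $k$ for each test. Fill the places that a monomial does not need with probes of value $1$.
\end{proof}

\subsection{Rows and columns}

We call the vectors $F(f_1,\dots,f_l)$ of Corollary~\ref{cor:poly} \emph{test polynomials}. Let $\cC$ be the closure of the set of all test polynomials. It is closed under sums, products and multiplication by nonnegative numbers. Let $\cR$ be the coarsest partition for which every $f$ with $f\in\cC$ and $1-f\in\cC$ is measurable. We call its parts \emph{rows}. Each row is a union of cells. Note that
\begin{equation}\label{eq:unity}
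\text{finitely many elements of $\cC$ that sum to $1$ are all $\cR$-measurable.}
\end{equation}
To prove Proposition~\ref{prop:circle}, it remains to show that $\cR$ is closed.

\begin{lemma}\label{lem:rows}
For each cascade action $a$, the indicator of the union of the cells $C$ with $a(C)=a$ is a limit of tests. All cells in a row have the same cascade action. For every row $R$ we have $\one_R\in\cC$.
\end{lemma}

\begin{proof}
Take the trial $Y^k$ and the list $(1,a)$. In a state of the cell $C$, the vector $e_y/e_y(C)$ converges in probability to $\one_C$ as $k\to\infty$, by the law of large numbers. By (F1), $r_{e_y}=a(C)$ with probability tending to one. This proves the first claim, and the second follows from \eqref{eq:unity}.

Suppose $f\in\cC$ and $1-f\in\cC$. For any continuous $\psi\ge0$ on $[0,1]$, the Bernstein polynomials $\sum_j\psi(j/n)\binom nj f^j(1-f)^{n-j}$ lie in $\cC$ and converge to $\psi(f)$. So the indicator of each level set of $f$ lies in $\cC$. The vector $\one_R$ is a finite product of such indicators.
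\end{proof}

Suppose that $v\in\cW$ has a unique maximizing cell $t(R)$ within each row $R$. We call the collection $t=(t(R))_R$ a \emph{column}. By Lemma~\ref{lem:casc}, every cell belongs to some column.

\begin{lemma}\label{lem:col}
Every nonnegative $\cQ$-measurable vector supported on a column lies in the closure of $\cW$.
\end{lemma}

\begin{proof}
Let $v$ define the column $t$, and let the target be $\sum_R x_R\one_{t(R)}$. For each row, choose a test polynomial $g_R$ so close to $\one_R$ that $t(R)$ is the unique maximizer of $vg_R$ among all cells. By Corollary~\ref{cor:poly} there is a fixed $\rho$ such that
\[
v^n\rho\sum_R c_R\,g_R^n=\sum_R c_R\,\rho\,(vg_R)^n\in\cW
\]
for all $n$ and all positive rationals $c_R$. Choose $c_R=c_R(n)$ so that the value of the $R$th term on $t(R)$ tends to $x_R$. Its values on the other cells then tend to zero.
\end{proof}

Fix a trial and a column $t$. Call two outcomes $y,z$ \emph{alike} if $e_y$ and $e_z$ are proportional on the cells of $t$. The next lemma says that observers can certify the class of an outcome.

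\begin{lemma}\label{lem:sort}
Let $\cY$ be a class of alike outcomes. There is a list $(v_i,a_i)$ with cascade actions $a_i$ such that the vector $h_y=\prod_i q^{a_i}(v_iwe_y)$ equals $1$ for $y\in\cY$, and is smaller than $1$ in every state for $y\notin\cY$. Moreover, $e_\cY=\sum_{y\in\cY}e_y$ is $\cR$-measurable.
\end{lemma}

\begin{proof}
Fix $y_0\in\cY$ and $z\notin\cY$. The ratio $e_{y_0}/e_z$ is not constant on $t$. The column $t$ meets every row, so it contains cells with different cascade actions. If the ratio agreed on every two cells of $t$ with different cascade actions, it would be constant on $t$. Hence $t$ has cells $C,D$ with $a(C)\ne a(D)$ and
\[
X(y_0)>X(z),\qquad\text{where }X(y)=e_y(C)/e_y(D).
\]
Note that $X$ is constant on $\cY$.

Let $a=a(C)$. This rule is the unique optimum at $\one_C$ and is not optimal at $\one_D$. So there is $x_0>0$ such that, at the vector $x\one_C+\one_D$, the rule $a$ is the unique optimum when $x>x_0$ and is not optimal when $x<x_0$. Choose $x$ with $xX(z)<x_0<xX(y_0)$. By Lemma~\ref{lem:col} we can choose $v\in\cW$ with $vw$ arbitrarily close to $x\one_C+\one_D$. Then $vwe_y/e_y(D)$ is close to $xX(y)\one_C+\one_D$. By (F1) and (F2), $q^a(vwe_y)=1$ for all $y\in\cY$, while $q^a(vwe_z)<1$ in every state. The required list has one such pair $(v,a)$ for each $z\notin\cY$.

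Repeating the list $n$ times gives a test of value $\sum_y e_yh_y^n$, which tends to $e_\cY$. So $e_\cY\in\cC$. These vectors sum to $1$ over the classes, and \eqref{eq:unity} applies.
\end{proof}

\begin{lemma}\label{lem:rank}
Distinct columns have no cell in common, so cells correspond one-to-one to pairs $(R,t)$ of a row and a column. Every $w\in\cW$ has the form $w(R,t)=\alpha(R)\beta(t)$.
\end{lemma}

\begin{proof}
Take any trial, two columns $t,t'$ and two rows $R_1,R_2$. Put $C=t(R_1)$, $D=t(R_2)$, $C'=t'(R_1)$ and $D'=t'(R_2)$. Let $X(y)=e_y(C)/e_y(D)$ and
\[
H=\sum_y\sqrt{e_y(C)e_y(D)},\qquad H'=\sum_y\sqrt{e_y(C')e_y(D')}.
\]
The statistic $X$ is constant on the classes of outcomes that are alike with respect to $t$. By Lemma~\ref{lem:sort} it has the same distribution in $C'$ as in $C$, and the same in $D'$ as in $D$. Therefore
\begin{align*}
2H&=\sum_y\Big(e_y(C)X(y)^{-1/2}+e_y(D)X(y)^{1/2}\Big)\\
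&=\sum_y\Big(e_y(C')X(y)^{-1/2}+e_y(D')X(y)^{1/2}\Big)\ \ge\ 2H',
\end{align*}
by the inequality of arithmetic and geometric means. Exchanging $t$ and $t'$ gives $H'\ge H$. So equality holds in every term, which means that $e_y(C')/e_y(D')=X(y)$ for all $y$.

Every $w\in\cW$ is a multiple of some $e_y$ for a trial of the second kind. Hence $w(t(R))/w(t'(R))$ does not depend on $R$. If $t$ and $t'$ share a cell, this ratio is $1$ for all $R$ and all $w\in\cW$. Since $\cW$ separates cells, $t=t'$. Both claims follow.
\end{proof}

Call a positive vector of the form $\alpha(R)\beta(t)$ a \emph{product}. Its \emph{row factor} $\alpha$ and \emph{column factor} $\beta$ are determined up to scale, and we regard them as vectors. A quotient of two products is a product. In particular, every $e_y$ is a product.

\begin{lemma}\label{lem:word}
Nonzero values of probes with the same word are products with proportional column factors. In particular:
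\begin{enumerate}
\item every test is $\cR$-measurable;
\item for each action $a$ there is a column factor $\beta^a$ such that $q^a(w)/\beta^a$ is $\cR$-measurable for all $w\in\cW$;
\item if the word of a probe $f$ is $a$ followed by cascade actions, then $f/\beta^a$ is $\cR$-measurable.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $2\times2$ minor of $\alpha\beta+\alpha'\beta'$ equals
\[
\big(\alpha(R_1)\alpha'(R_2)-\alpha(R_2)\alpha'(R_1)\big)\big(\beta(t_1)\beta'(t_2)-\beta(t_2)\beta'(t_1)\big).
\]
So if the sum of two products is a product, then their row factors or their column factors are proportional. By Lemmas~\ref{lem:pool} and~\ref{lem:rank}, every nonzero sum $\sum_jc_j\prod_kf_{jk}$ as in Lemma~\ref{lem:pool} is a product.

By Lemma~\ref{lem:rows} there is a test $g$ that is above $1/2$ on some rows and below $1/2$ on the remaining ones. Its row factor is not constant, and $1+g$ is a product. So its column factor is constant.

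Now let $f,f'$ be nonzero probes with the same word. Both $f+f'$ and $f+gf'$ are products. The vectors $f'$ and $gf'$ have the same column factor, and their row factors are not proportional. The row factor of $f$ cannot be proportional to both. Hence the column factors of $f$ and $f'$ are proportional.

For (1), compare a test with a probe of value $1$. For (2), note that $q^a(w)$ is the value of the probe with the empty trial and the list $(w,a)$. If all these values vanish, put $\beta^a=1$; then (3) is trivial. Otherwise, for (3), take a nonzero probe of this form and extend its list by cascade actions that are played with probability one.
\end{proof}

\begin{corollary}\label{cor:tune}
There is a column factor $\beta_*$ such that $\alpha\beta_*\in\cW$ for a dense set of positive $\cR$-measurable vectors $\alpha$.
\end{corollary}

\begin{proof}
For each row fix a test polynomial $g_R$ within $1/3$ of $\one_R$. It is $\cR$-measurable by Lemma~\ref{lem:word}, so $(g_R/g_R(R))^n\to\one_R$. Hence the vectors $\sum_Rc_Rg_R^n$ with positive rational $c_R$ are dense among the positive $\cR$-measurable vectors. Multiply them by the single $\rho$ of Corollary~\ref{cor:poly}, and let $\beta_*$ be the column factor of $\rho$.
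\end{proof}

\subsection{The rows form a closed partition}

Fix a positive $\cR$-measurable vector $\alpha$. For each column $t$, let $b_t$ equal $\alpha$ on the cells of $t$ and zero elsewhere. Then $\alpha=\sum_tb_t$.

\begin{lemma}\label{lem:common}
There is $w\in\cW$ such that $r_w$ is optimal at $b_t$ for every column $t$.
\end{lemma}

\begin{proof}
We construct an agent who learns the column while her likelihood across rows stays near $\alpha$. We then show that her average behavior does not depend on what she learns. Let $\eta>0$ be small. The constants in $O(\eta)$ below depend only on the issue, the partitions, $\alpha$ and $\beta_*$.

\emph{Step 1: choosing a class.} Consider the trial $Y^k$. Since each $e_y$ is a product, two outcomes are alike exactly when their row factors are proportional. For $y$ in a class $\cY$ we may therefore write $e_y=\alpha_\cY\beta_y$. Conditional on $y\in\cY$, the outcome in the cell $(R,t)$ has distribution
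\[
\pi_t(y)=\frac{e_y(R,t)}{e_\cY(R,t)}=\frac{\beta_y(t)}{\sum_{z\in\cY}\beta_z(t)},
\]
which does not depend on $R$.

Say that $y$ \emph{points to} $t$ if $\beta_y(t')\le\eta\,\beta_y(t)$ for all $t'\ne t$. Fix a row $R_0$. By the law of large numbers, for large $k$,
\[
\sum_t\Pr\nolimits_{(R_0,t)}(y\text{ does not point to }t)\le\eta .
\]
By Lemma~\ref{lem:sort}, the probability of each class in the cell $(R_0,t)$ does not depend on $t$. So by averaging there is a class $\cY$ with
\begin{equation}\label{eq:point}
\sum_t\pi_t(y\text{ does not point to }t)\le\eta .
\end{equation}

\emph{Step 2: restoring the row weights.} By Corollary~\ref{cor:tune}, choose $v=\alpha'\beta_*\in\cW$ with $\alpha'\alpha_\cY$ within $\eta$ of $\alpha$. For $y\in\cY$ write $r_y$ for $r_{ve_y}$. If $y$ points to $t$, then $ve_y/(\beta_*(t)\beta_y(t))$ is within $O(\eta)$ of $b_t$. By (F1), for small $\eta$,
\begin{equation}\label{eq:opt}
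r_y\text{ is optimal at }b_t\text{ whenever $y\in\cY$ points to $t$.}
\end{equation}

\emph{Step 3: the average responses do not depend on the column.} Fix an action $a$. Take the probe with the trial $Y^k$ whose list is $(v,a)$ followed by $n$ repetitions of the list that Lemma~\ref{lem:sort} gives for $\cY$. By Lemma~\ref{lem:word}(3), the vector $\sum_ye_yh_y^n\,q^a(ve_y)/\beta^a$ is $\cR$-measurable. Let $n\to\infty$ and divide by the $\cR$-measurable vector $e_\cY$. Each $q^a(ve_y)/\beta^a$ is a function of the row alone, by Lemma~\ref{lem:word}(2). We conclude that for each row $R$ the number
\[
\sum_{y\in\cY}\pi_t(y)\,\frac{q^a(ve_y)}{\beta^a}(R)
\]
does not depend on $t$. Multiplying by the vector $\beta^a$, we see that the vector $\sum_{y\in\cY}\pi_t(y)\,q^a_{r_y}$ is the same for all $t$.

\emph{Step 4: conclusion.} Let $\ell_t(r)=\max_{r'}U(r',b_t)-U(r,b_t)\ge0$, and fix a column $t_0$. Since $U(r,b_t)$ is linear in the responses of $r$, Step 3 gives
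\[
\sum_{y\in\cY}\pi_{t_0}(y)\sum_t\ell_t(r_y)=\sum_t\sum_{y\in\cY}\pi_t(y)\,\ell_t(r_y).
\]
The right side is $O(\eta)$ by \eqref{eq:point} and \eqref{eq:opt}. There are finitely many rules, so the nonzero values of $\sum_t\ell_t(r)$ are bounded below independently of $\eta$. Hence for small $\eta$ some $y\in\cY$ has $\ell_t(r_y)=0$ for all $t$. Take $w=ve_y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Given $\alpha$, let $r=r_w$ be as in Lemma~\ref{lem:common}. Consider the trial that consists of one agent attached to a source for $w$. Its outcomes are the actions used by $r$, and $e_a=q_r^a$. These vectors are products, so being alike does not depend on the column. Choose a representative $a_\cY$ of each class $\cY$. Let $r'$ be the rule that plays $a_\cY$ whenever $r$ plays an action in $\cY$. The nonzero responses of $r'$ are the vectors $e_\cY$, which are $\cR$-measurable by Lemma~\ref{lem:sort}.

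Fix a column $t$. We have $U(r,b_t)=\sum_aU(a,b_te_a)$. Since $r$ is optimal at $b_t$, each action $a$ that it uses maximizes $U(\cdot,b_te_a)$ over actions. For $a\in\cY$, the vectors $b_te_a$ and $b_te_{a_\cY}$ are proportional, so $a_\cY$ is also a maximizer. Thus $U(r',b_t)=U(r,b_t)$.

So $r'$ is optimal at every $b_t$, and hence at their sum $\alpha$. This shows that $\cR$ is closed. States in different rows lie in different cells, and $Y$ distinguishes cells.
\end{proof}

\subsection{From circles to the whole population}\label{sec:pop}

Fix an enumeration $Z_1,Z_2,\dots$ of the nonempty circles. For $N\ge4$, let $j$ be the largest integer with $|Z_1|+\dots+|Z_j|\le\sqrt N$. The network $G_N$ is defined as follows.
\begin{itemize}
\item There are $M=\lceil\ln N\rceil$ celebrity positions and $N-M$ commoner positions. Every celebrity is linked to every commoner.
\item Among the commoner positions there are $\lfloor\sqrt N/2\rfloor$ copies of each of $Z_1,\dots,Z_j$, all disjoint. The copies draw their links independently, and these draws are not announced. There are no other links.
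\item Agents are assigned to positions by a uniformly random bijection, which is public.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y$ and $\cR$ be as in Proposition~\ref{prop:circle}. We may assume that $Y$ has $k\ge1$ agents. For large $N$, the network contains $\lfloor\sqrt N/2\rfloor$ copies of $Y$.

Whatever the order of the agents, the positions arrive in a uniformly random order. Generate this order by independent uniform times in $[0,1]$. Call a copy of $Y$ \emph{clean} if its members arrive in the order prescribed by $Y$ and before every celebrity. With probability at least $1-1/M$, no celebrity arrives before time $M^{-2}$. Each copy, independently, arrives in the prescribed order before that time with probability $M^{-2k}/k!$. Since $\sqrt N\,M^{-2k}\to\infty$, the number of clean copies tends to infinity in probability.

Condition on the order and the bijection, both of which are public. The members of a clean copy behave as in the circle $Y$ on its own. So, given the state, the action profiles of the clean copies are independent samples from the distribution of $Y$. Every celebrity observes them. She can estimate the cell of $\cR$ that contains the state, with an error probability that tends to zero with the number of clean copies, and use the rule that is optimal at the indicator of her estimate. Her actual choice is at least as good. Every commoner who arrives after the first celebrity can copy that celebrity.

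So with probability tending to one over the bijection, all these agents have a conditional expected payoff of at least $V(\cR)-o(1)$. The expected number of other agents is $(N-M)/(M+1)=o(N)$. Payoffs are bounded and $V(\cR)\ge V^*(I)$, so the theorem follows. None of these estimates depends on the arrival order.
\end{proof}

\subsection{Mediators}

\begin{proof}[Proof of Theorem~\ref{thm:med}]
Let $\cP$ be closed with $V(\cP)=V^*(I)$. Choose a convention that selects, at every positive $\cP$-measurable vector, a rule with $\cP$-measurable responses.

We claim that the likelihood $w_m$ of every message $m$ is $\cP$-measurable. Suppose that this holds for the messages to all earlier agents. Given the mediator's private randomness, the probability of any history of actions is a product of $\cP$-measurable responses. Summing over histories and averaging over the randomness proves the claim for the next agent.

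Since $\sum_mw_m=1$, the payoff of any agent is
\[
\sum_m\max_r\sum_{C\in\cP}w_m(C)\,U(r,\one_C)\le\sum_{C\in\cP}\max_rU(r,\one_C)=V^*(I).
\]
If a mediator never leaves an agent indifferent, then by induction along the order the play is the same under all conventions.
\end{proof}

\subsection{Generic payoffs}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For a nonempty $B\subseteq\Theta$, a signal $s$ and actions $a\ne b$, put
\[
L^B_{s,a,b}=\sum_{\theta\in B}\mu(\theta)P_\theta(s)\big(u(a,\theta)-u(b,\theta)\big).
\]
This is a nonzero linear form in $u$. Exclude the zeros of all these forms. The issue is then regular. For disjoint nonempty sets $C,D$, exclude also the zeros of each polynomial
\begin{equation}\label{eq:poly}
L^D_{s,a,b}\,L^C_{s',a,b'}-L^D_{s',a,b'}\,L^C_{s,a,b}
\end{equation}
that does not vanish identically. The excluded set is closed and has measure zero.

Suppose that the unique optimal rule at $1$ is constant. By induction, under any mediator every message is uninformative and every agent uses this rule. This is case (1).

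Suppose that it is not constant. The partition $\cS$ is closed, because all responses are $\cS$-measurable. So it suffices to show that every closed partition $\cP$ refines $\cS$.

Let $C\in\cP$. Apply closedness at a positive $\cP$-measurable vector near $\one_C$. By (F1), the unique optimal rule at $\one_C$ has $\cP$-measurable responses. As in Lemma~\ref{lem:casc}, it is a constant rule $a(C)$. These actions cannot all be equal, for then a constant rule would be optimal at $1$. So there is $D\in\cP$ with $a(D)\ne a$, where $a=a(C)$. Every $L^C_{s,a,b}$ is positive. Put
\[
x_s=\max_{b\ne a}\big(-L^D_{s,a,b}/L^C_{s,a,b}\big),
\]
which is positive, as the choice $b=a(D)$ shows.

At the vector $x\one_C+\one_D$, the action $a$ is the unique best action after $s$ if $x>x_s$, and is not a best action if $x<x_s$. When $x>0$ differs from all the $x_s$, the same is true at nearby positive $\cP$-measurable vectors. By closedness, $P_\theta\{s:x_s<x\}$ is then constant over $\theta\in C$. Hence so is the probability of each level set of $s\mapsto x_s$.

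If $x_s=x_{s'}$, then one of the polynomials \eqref{eq:poly} vanishes at $u$, and hence identically. The forms $L^C$ and $L^D$ involve disjoint sets of variables, so $L^C_{s,a,b}$ and $L^C_{s',a,b'}$ are proportional as forms. Comparing the coefficients of $u(a,\theta)$ shows that $P_\theta(s)/P_\theta(s')$ is constant on $C$. Thus, on $C$, each signal has a fixed share of the probability of its level set. So $P_\theta$ is the same for all $\theta\in C$.
\end{proof}

\section{Correlated Questions}\label{sec:corr}

We now take two binary questions of the kind studied by \citet{BAST}, let them be decided together, and change the prior. The state is $(\theta^1,\theta^2)\in\{0,1\}^2$. An agent guesses both coordinates and earns $1$ for each correct guess. Her signals $s^1,s^2$ about them are conditionally independent, and each is correct with probability $4/5$. The prior weights are
\[
\mu(0,1):\mu(1,1):\mu(0,0):\mu(1,0)=10:20:1:(2+\eta),
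\]
where $\eta\in(0,1)$ is irrational. The correlation vanishes as $\eta\to0$. The prior odds on $\theta^2=1$ exceed $4$, so if the second question were decided alone, no mediator could induce anyone to use her signal.

Call a commonly known graph and order \emph{transitive} if every agent observes everyone who is observed by someone she observes. Examples are the complete graph and the single-layer and multi-layer guinea-pig graphs of \citet{BAST} in their intended order.

\begin{proposition}
This issue is regular and $V^*(I)=2$, so $G_N$ learns both coordinates. On every transitive network all agents guess $\theta^2=1$.
\end{proposition}

\begin{proof}
After a signal, the four weights are proportional to $10y$, $20xy$, $1$ and $(2+\eta)x$, with $x,y\in\{4,1/4\}$. A tie on a set of states that contains $(1,0)$ is impossible, because $\eta$ is irrational. On the other sets there is no tie either, since $20xy\notin\{1,10y,1+10y\}$ and $\min(10y,20xy)>1$. So the issue is regular.

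Suppose that an agent's likelihood depends only on $\theta^1$, with ratio $\lambda$ in favor of $\theta^1=1$. Her posterior odds on $\theta^2=1$ are at least $(20/3)/4>1$, so she guesses $\theta^2=1$. Her odds on $\theta^1=1$ are $\lambda\,4^{2s^1-1}o(s^2)$, where
\[
o(1)=2+\eta/41,\qquad o(0)=2+2\eta/7 .
\]

If $\lambda$ is an integer power of $4$, then $s^2$ does not affect her guess of $\theta^1$, which is either constant or equal to $s^1$. On a transitive network, an observer knows which rule each observed agent used. By induction, every likelihood depends only on $\theta^1$ and has a ratio that is a power of $4$. This proves the second claim.

Now let $\cP$ be closed. At $\lambda=1$ the agent reveals $s^1$, so $\theta^1$ is $\cP$-measurable. Choose $\lambda$ with $4\lambda\,o(1)<1<4\lambda\,o(0)$. The unique optimal rule then guesses $\theta^1=1$ exactly when $(s^1,s^2)=(1,0)$. For either value of $\theta^1$, the probability of this event depends on $\theta^2$. So $\cP$ consists of singletons, and $V^*(I)=2$.
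\end{proof}

\section{Commonly Known Graphs}

On a commonly known graph with a public order, independent questions can remain independent in everyone's beliefs. Hidden links let an observer believe that the answers are correlated. The following issue makes this difference matter.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
The state has three independent binary coordinates. The prior odds on $\theta^1=1$, $\theta^2=1$ and $\theta^3=1$ are algebraically independent numbers sufficiently close to $1$, $1$ and $4$. An agent receives three conditionally independent signals, one for each coordinate, and each is correct with probability $2/3$.

There are ten actions. Eight are \emph{guesses} of the state, and each pays the number of coordinates guessed correctly. The other two are \emph{bets} $b_0$ and $b_1$, with
\begin{align*}
u(b_1,\theta)&=1.8\cdot\one\{\theta^1=\theta^2\}+\theta^3+0.01+0.01\,\theta^3,\\
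u(b_0,\theta)&=1.8\cdot\one\{\theta^1=\theta^2\}+\theta^3+0.01+0.04\,(1-\theta^3).
\end{align*}

\emph{The issue is regular.} The prior weights are proportional to distinct monomials in the three odds, so they are linearly independent over the rationals. Hence, given a set of states and a signal, no coordinate has posterior exactly $1/2$, and the best guess is unique. For the same reason, a bet could tie with another action only if the two had equal payoffs throughout the set. But they differ in every state.

\emph{The value is $3$.} An agent whose likelihood does not depend on $\theta^3$ has posterior odds near $8$ or $2$ on $\theta^3=1$. Her best guess of $\theta^3$ is $1$, and her better bet is $b_{s^3}$. Let $p$ be her posterior probability of $\theta^3=1$.

Suppose also that her likelihood is a function of $\theta^1$ times a function of $\theta^2$. Let $(1+\xi_i)/2$ be her posterior probability of $\theta^i=1$. Her best guess yields $1+(|\xi_1|+|\xi_2|)/2+p$. A bet yields at most $0.9(1+\xi_1\xi_2)+p+0.05$, which is strictly less. So she guesses.

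In particular, an isolated agent reveals $s^1$ and $s^2$, so $\theta^1$ and $\theta^2$ are measurable for every closed partition. Now take a positive vector, depending only on $(\theta^1,\theta^2)$, that gives probability almost $1/2$ to each of $(0,0)$ and $(1,1)$. After any signal, a guess yields at most about $1.6+p$, while a bet yields more than $1.7+p$. The unique optimal rule is to play $b_{s^3}$, and its responses depend on $\theta^3$. So the only closed partition consists of singletons, and $V^*(I)=3$.

\emph{Known graphs fail.} Take a convention that, at likelihoods of the product form above, breaks a tie in either coordinate in favor of $1$. Fix a commonly known graph and order. Suppose that every earlier agent has guessed, that her guess of $\theta^3$ is $1$, and that for $i=1,2$ her guess of $\theta^i$ is a fixed function of the agents' signals about $\theta^i$. Then the likelihood of the next agent is a function of $\theta^1$ times a function of $\theta^2$, and the $i$th factor is determined by the observed guesses of $\theta^i$. So she behaves in the same way. By induction everyone guesses $\theta^3=1$, and so earns at most $2+\mu(\theta^3=1)<2.81$.
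\end{proof}

An unobserved random order is another source of hidden randomness, and this argument does not apply to it. We do not know whether a deterministic graph can attain $V^*$ on every regular issue when the order is uniformly random and unobserved.

\end{document}
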